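\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem*{que*}{Question}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{How Many Copies of an Active One-Port Can a Passive Network Stabilize?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rational active one-port can always be stabilized by an active compensator, and repeating that compensator stabilizes any number of copies. This paper shows how much of this is lost when the compensator must be passive. For a real rational impedance $Z$, let $\Sigma(Z)$ be the set of those $k$ for which $k$ copies of $Z$ can be stabilized by a lumped, linear, time invariant, passive $k$-port. We find all sets that occur as $\Sigma(Z)$. They are the empty set, the numerical semigroups and the doubles of numerical semigroups. A parity condition on the real axis separates the last two cases. For an open set of second order impedances we compute $\Sigma(Z)$ exactly: $k$ copies can be stabilized if and only if an explicit interval contains a fraction $m/k$. Every bounded open interval occurs. Hence the least number of copies that can be passively stabilized takes every positive integer value already at order two, whereas at order one extra copies never help.
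\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{akshi}, Sule and Shojaei Baghini \cite{bsb} developed a theory of stabilization by connection at ports. They described all stabilizing compensators of a linear time invariant (LTI) network by one free stable parameter, and later used this parameter for $H_\infty$ design \cite{bsb2}. Their compensators may be active. With this freedom the multi-port theory runs parallel to the single port theory, and an array of identical devices raises no new difficulty, since each device can be given its own compensator.

A passive compensator needs no power supply, so one would like to strengthen the theory by requiring passivity. Some devices then cannot be stabilized singly. Several copies may still be stabilized together, because a passive multi-port lets the copies act on each other. This leads to the following question.

\begin{que*}\emph{Given an active LTI one-port, for which numbers $k$ can $k$ copies of it be stabilized by a passive $k$-port?}
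\end{que*}

\subsection{Passive stabilization problem for arrays}
Call the set of these numbers $\Sigma(Z)$, where $Z$ is the impedance of the device. It is closed under addition, since stabilized arrays can be placed side by side. By a \emph{numerical semigroup} we mean a set of positive integers that is closed under addition and misses only finitely many positive integers. We prove the following for real rational $Z$.

\begin{enumerate}
\item For an open set of second order impedances, $k\in\Sigma(Z)$ if and only if $m/k\in\cI$ for some integer $m$. Here $\cI$ is an interval given by a formula in $Z$ (Theorem~\ref{thm:exact}). Every bounded open interval occurs (Corollary~\ref{cor:interval}).
\item If $\Sigma(Z)$ is not empty, it contains all large even numbers. It then contains all large odd numbers or no odd number, according as a parity condition holds or fails (Theorem~\ref{thm:large}).
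\item There is no other restriction. The sets $\Sigma(Z)$ are exactly the empty set, the numerical semigroups $\Sigma_0$ and their doubles $2\Sigma_0=\{2k:k\in\Sigma_0\}$ (Theorem~\ref{thm:all}).
\end{enumerate}

For instance, there is a one-port whose stabilizable array sizes are exactly the sums of $6$, $9$ and $20$. Then $42$ or $44$ copies can be passively stabilized and $43$ cannot. The compensators in Theorem~\ref{thm:exact}, and those for numerical semigroups in Theorem~\ref{thm:all}, are reciprocal. The impossibility statements hold even when gyrators are allowed.

Passive stabilization of a single device was studied for tunnel diodes by Smilen and Youla \cite{sy} and by Frisch \cite{frisch}. In feedback theory the nearest problems are stabilization by a stable controller, which is decided by parity interlacing \cite{ybl}, and simultaneous stabilization, where conditions on the real axis do not suffice \cite{bgmr}. Scalar interpolation by bounded functions without zeros was reduced to Pick's problem for a logarithm, with a choice of branches, by Ball and Helton \cite{bh} and by Ganesh and Pearson \cite{gp}. The case $k=1$ of Theorem~\ref{thm:exact} is an application of their idea. That coupling can stabilize identical agents is known for static interconnection gains \cite{hkt,mb}. We know of no earlier work that determines the possible array sizes for passive compensators of unrestricted order. Other borrowed techniques are credited where they are used.

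\subsection{Background on coprime representation and passivity}
We use both $s$ and $z=(s-1)/(s+1)$. The closed right half plane together with $\infty$ then corresponds to the closed unit disc $\Db$. Let $\cO$ be the algebra of functions holomorphic near $\Db$. Put $g^\#(z)=\overline{g(\bar z)}$ and call $g$ \emph{real} if $g^\#=g$, with the same convention in several variables. The real rational members of $\cO$ form the algebra $\mathbb S$ of stable proper functions. Matrix norms are operator norms.

Write $Z=n/d$ with $n,d$ coprime in $\mathbb S$, and put
\[
a=n-d,\qquad b=n+d .
\]
Then $a/b$ is the reflection coefficient of the device. A \emph{passive $k$-port} is given by a $k\times k$ scattering matrix $\Gamma$ over $\mathbb S$ with $\|\Gamma\|_\infty\le1$. It is \emph{reciprocal} if $\Gamma=\Gamma^T$. Such a network can be built from resistors, inductors, capacitors, transformers and gyrators, and without gyrators in the reciprocal case \cite{av}.

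Connect each port in series with a copy of $Z$ and a voltage source. The admittance of the compensator is the left coprime fraction $(I+\Gamma)^{-1}(I-\Gamma)$. The criterion of \cite[Theorem 3]{bsb} says that the interconnection is stabilized exactly when $n(I-\Gamma)+d(I+\Gamma)=bI-a\Gamma$ is unimodular. We take this criterion as the definition.

\begin{problem}[Passive stabilization of arrays]
\emph{Given $Z$, find the set $\Sigma(Z)$ of all $k\ge1$ for which some passive $k$-port $\Gamma$ satisfies}
\begin{equation}\label{eq:stab}
\det(bI-a\Gamma)\ne0\quad\text{on }\Db .
\end{equation}
\end{problem}

Condition \eqref{eq:stab} is open, which allows two simplifications. First, replacing $\Gamma$ by $(1-\epsilon)\Gamma$, we may assume $\|\Gamma\|_\infty<1$. The compensator is then proper with proper inverse, as \cite{bsb} requires. Second, it suffices to find a real $\Gamma$ over $\cO$ with $\|\Gamma\|_\infty\le1$, because a Taylor polynomial of $(1-\epsilon)\Gamma$ in $z$ will then serve. Both operations preserve symmetry.

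Section II treats devices of order at most two. Section III determines the possible sets $\Sigma(Z)$ for devices of arbitrary order. Section IV gives explicit impedances and a numerical example, and Section V concludes.

\section{Stabilization of arrays of first and second order one-ports}

\subsection{First order one-ports}

\begin{lem}\label{lem:first}
\emph{If $Z$ has degree at most one, then $\Sigma(Z)$ is empty or contains every positive integer. It is empty when $a=1$ and $b=2z$.}
\end{lem}

\begin{proof}
Put $f=b/a$. If $f(\Db)$ misses a point $\gamma\in[-1,1]$, then $\Gamma=\gamma I$ works for every $k$. Otherwise $f$ is a real M\"obius map, and $f(\Db)$ is a closed disc on the sphere, symmetric about the real axis and containing $[-1,1]$. Such a disc contains $\Db$. If $\|\Gamma\|_\infty<1$, the argument principle shows that $\det(wI-\Gamma(f^{-1}(w)))$ has $k$ zeros in $|w|<1$. Hence \eqref{eq:stab} fails.
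\end{proof}

\subsection{Reduction to interpolation for second order one-ports}
In the rest of this section $n$ and $d$ are coprime real quadratic polynomials in $s$. Quadratics are understood to be divided by $(s+1)^2$ when they are regarded as members of $\mathbb S$. We write $p_*(s)=p(-s)$.

Call $Z=n/d$ \emph{antipassive} if both its poles lie in the open right half plane and $\re Z<0$ on the imaginary axis, including $\infty$. Then $|a|>|b|$ on the axis. Also $\re Z<0$ throughout the left half plane, so both zeros of $a$ lie in the open right half plane.

Suppose that the even quartic $aa_*-bb_*=-2(nd_*+n_*d)$ has a nonreal zero. It then has a zero $s_1$ in the open first quadrant. Scaling the frequency does not change $\Sigma(Z)$, so we take $s_1=e^{i\tau}$ with $0<\tau<\pi/2$. After multiplying $n$ and $d$ by a constant,
\begin{equation}\label{eq:q}
aa_*-bb_*=qq_*,\qquad q=s^2-2s\cos\tau+1 .
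\end{equation}
Suppose also that $b(s_1)\ne0$. Define $\Lambda>0$, a real number $\phi$ (modulo $2$) and an interval $\cI$ by
\begin{equation}\label{eq:data}
c=\frac{b(s_1)}{a_*(s_1)}=e^{-\Lambda+i\pi\phi},\qquad
\cI=\Big\{t\in\mathbb R:\ |t-\phi|<\frac{\Lambda\tan\tau}{\pi}\Big\}.
\end{equation}
We then say that $Z$ is \emph{antipassive with data $(\tau,\Lambda,\phi)$}. These impedances form an open set among second order impedances.

The next lemma is the classical change of variable of Nevanlinna interpolation and broadband matching \cite{youla}.

\begin{lem}\label{lem:rho}
\emph{Let $Z$ be antipassive with data $(\tau,\Lambda,\phi)$. The formula
\begin{equation}\label{eq:rho}
\rho=(bI-a\Gamma)(a_*I-b_*\Gamma)^{-1}
\end{equation}
maps the real $k\times k$ matrices $\Gamma$ over $\cO$ with $\|\Gamma\|_\infty\le1$ onto the real $k\times k$ matrices $\rho$ over $\cO$ with $\|\rho\|_\infty\le1$ and $\rho(s_1)=cI$. If $\|\Gamma\|_\infty<1$ then $\|\rho\|_\infty<1$. A symmetric $\rho$ comes from a symmetric $\Gamma$. Condition \eqref{eq:stab} holds if and only if $\det\rho$ has no zero on $\Db$.}
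\end{lem}

\begin{proof}
The function $b_*/a_*$ lies in $\mathbb S$ and has norm less than one. So $Y=a_*I-b_*\Gamma$ is invertible on $\Db$, which gives the last assertion. On the axis
\begin{equation}\label{eq:energy}
Y^*(I-\rho^*\rho)Y=(|a|^2-|b|^2)(I-\Gamma^*\Gamma),
\end{equation}
which gives the norm statements. From \eqref{eq:q} we get $bI-a_*\rho=qq_*\Gamma Y^{-1}$, so $\rho(s_1)=cI$.

Conversely, let $\rho$ be given. Since it is real, $R=(bI-a_*\rho)/q$ is a real matrix over $\cO$. Put $X=q_*I+b_*R$. Then \eqref{eq:q} gives
\[
a_*(aI-b_*\rho)=qX .
\]
As $|a|>|b_*|$ on the axis, $\det(aI-b_*\rho)$ has exactly as many zeros in $\Db$ as $a^k$, namely $2k$. The factor $q^k$ accounts for all of them, so $X$ is invertible on $\Db$. Put $\Gamma=a_*RX^{-1}$. Then $Y=a_*q_*X^{-1}$ and $bI-a\Gamma=a_*q_*\rho X^{-1}$. Hence \eqref{eq:rho} holds, and \eqref{eq:energy} gives $\|\Gamma\|_\infty\le1$. If $\rho$ is symmetric, so are $R$ and $\Gamma$.
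\end{proof}

\subsection{Structure of the stabilizing compensator}
The determinant of $\rho$ will give a necessary condition. To show that it is the only one, we must be able to rotate the phases of the diagonal entries of $\rho(s_1)$ without changing $\det\rho$ or the norm on the axis. The next lemma does this with delays and plane rotations.

\begin{lem}\label{lem:delay}
\emph{There is an absolute constant $C_1\ge1$ with the following property. For $0<\tau\le1/2$ and $|\mu|=1$ there is a real entire $2\times2$ matrix function $U(s)$ with
\[
\det U=1,\qquad U(e^{i\tau})=\diag(\mu,\bar\mu),\qquad
\|U(s)\|\le e^{C_1\log(1/\tau)\re s}\quad(\re s\ge0).
\]}
\end{lem}

\begin{proof}
Put $s_1=e^{i\tau}$. For $\xi\in\C$, $l>0$ and real $\theta$, let
\[
E(\xi)=\begin{bmatrix}1&\xi\\0&1\end{bmatrix},\qquad
R_{l,\theta}(s)=\begin{bmatrix}\cos\theta&e^{ls}\sin\theta\\-e^{-ls}\sin\theta&\cos\theta\end{bmatrix}.
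\]
The second matrix is a rotation conjugated by $\diag(e^{ls/2},e^{-ls/2})$. It has determinant one and norm at most $e^{l\re s}$ for $\re s\ge0$.

The arguments of $e^{ls_1}$ and $e^{(l+1)s_1}$ differ by $\sin\tau$. So every $\xi$ with $|\xi|\le3$ can be written uniquely as $\xi_1+\xi_2$, where $\xi_1=\theta_1e^{ls_1}$, $\xi_2=\theta_2e^{(l+1)s_1}$ and $\theta_1,\theta_2$ are real. With absolute implied constants, $\xi_j=O(\tau^{-1})$ and $\theta_j=O(\tau^{-1}e^{-l/2})$. Put $F_\xi=R_{l,\theta_1}R_{l+1,\theta_2}$. At $s_1$ its factors have norm $O(\tau^{-1})$ and differ from $E(\xi_1)$ and $E(\xi_2)$ by $O(\tau^{-2}e^{-l/2})$. Hence
\begin{equation}\label{eq:F}
F_\xi(s_1)=E(\xi)+O(\tau^{-3}e^{-l/2}).
\end{equation}

Let $\mathcal B$ be the closed polydisc of radius $1/10$ about $x_0=(\mu,0,0)$ in $\C^3$. For $x\in\mathcal B$ let $M$ be the matrix of determinant one with $(M_{11},M_{12},M_{21})=x$. The number $r=M_{21}+M_{22}$ satisfies $0.8\le|r|\le1.3$, and
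\[
M=E\Big(\frac{M_{11}+M_{12}-1}{r}\Big)\,E(r)^T\,E\Big(\frac{M_{22}-1}{r}\Big)\,E(-1)^T .
\]
All four arguments have modulus at most $3$. Replace each $E(\xi)$ by $F_\xi(s)$ and call the product $U_x(s)$. Let $\Phi(x)$ list the entries $11$, $12$, $21$ of $U_x(s_1)$. The map $\Phi$ is continuous.

Take $l=C\log(1/\tau)$ with a large absolute constant $C$. By \eqref{eq:F}, each coordinate of $\Phi(x)-x$ has modulus at most $1/10$. So $x\mapsto x_0+x-\Phi(x)$ maps $\mathcal B$ into itself and has a fixed point by Brouwer's theorem. There $\Phi(x)=x_0$, and $\det U_x=1$ gives $U_x(s_1)=\diag(\mu,\bar\mu)$. Finally $\|U_x(s)\|\le e^{4(2l+1)\re s}$.
\end{proof}

\begin{thm}\label{thm:exact}
\emph{Let $Z$ be antipassive with data $(\tau,\Lambda,\phi)$, let $\cI$ be as in \eqref{eq:data}, and put $C_0=16C_1$.
\begin{enumerate}
\item If $k\in\Sigma(Z)$, then $m/k\in\cI$ for some integer $m$.
\item If $\tau\le1/2$ and $\Lambda\ge C_0\log(1/\tau)$, then the converse holds for every $k$, and the compensator can be chosen reciprocal.
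\end{enumerate}}
\end{thm}

\begin{proof}
1) Take $\Gamma$ satisfying \eqref{eq:stab} with $\|\Gamma\|_\infty<1$. By Lemma~\ref{lem:rho}, $\det\rho=\pm e^{-h}$ for a unique real $h\in\cO$, and $\re h>\epsilon$ for some $\epsilon>0$. Since $\det\rho(s_1)=c^k$, there is an integer $m$ with
\begin{equation}\label{eq:m}
h(s_1)=k\Lambda-i\pi(k\phi-m).
\end{equation}
A positive real function $g$ satisfies $|\arg g(s)|\le|\arg s|$ in the right half plane \cite{brune}. Applied to $g=h-\epsilon$, this gives $\pi|k\phi-m|\le(k\Lambda-\epsilon)\tan\tau$. Hence $m/k\in\cI$.

2) Let $m/k\in\cI$ and put $h_1=\Lambda-i\pi(\phi-m/k)$, so that $|\arg h_1|<\tau$. For small $\epsilon>0$ the real function $\sigma(s)=(s+\epsilon)/(1+\epsilon s)$ maps the closed right half plane, including $\infty$, into the open right half plane. Moreover $\sigma(s_1)=e^{i\tau'}$ with $\tau/2\le\tau'\le\tau$ and $|\arg h_1|<\tau'$. Thus
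\[
h_1=t_1e^{i\tau'}+t_2e^{-i\tau'},\qquad t_1,t_2>0,\qquad t_1+t_2\ge\Lambda .
\]
Put $\lambda=C_1\log(1/\tau')\le2C_1\log(1/\tau)$. Then $\max(t_1,t_2)\ge4\lambda$.

Let $\nu=e^{i\pi m/(2k)}$ and define the $k\times k$ matrices
\[
D=\diag(\nu,\dots,\nu,\nu^{1-k}),\qquad J=\diag(1,\dots,1,(-1)^m).
\]
They satisfy $D^TJD=e^{i\pi m/k}I$. As in Whitehead's lemma \cite{milnor}, write $D=D_1\cdots D_{k-1}$, where $D_j$ has the entries $\nu^j,\nu^{-j}$ in diagonal positions $j,j+1$ and ones elsewhere on the diagonal. The factors with odd $j$ act on disjoint pairs of coordinates, and so do those with even $j$. Apply Lemma~\ref{lem:delay} with $\tau'$ to each pair and multiply the two resulting block diagonal functions. This gives a real entire $U$ with
\[
\det U=1,\qquad U(e^{i\tau'})=D,\qquad \|U(s)\|\le e^{2\lambda\re s}\quad(\re s\ge0).
\]
The bound does not depend on $k$.

If $t_1\ge4\lambda$, we keep this $U$. Otherwise we carry out the construction for $\bar D$ and replace $s$ by $1/s$. By reality the value at $e^{i\tau'}$ is again $D$, and the bound becomes $e^{2\lambda\re(1/s)}$. In either case
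\[
\rho_0(s)=e^{-t_1s-t_2/s}\,U(s)^TJU(s)
\]
is real, symmetric, holomorphic, invertible and of norm at most one for $\re s>0$. Also $\rho_0(e^{i\tau'})=e^{-h_1}e^{i\pi m/k}I=cI$. Lemma~\ref{lem:rho}, applied to $\rho=\rho_0\circ\sigma$, now gives a symmetric $\Gamma$ satisfying \eqref{eq:stab}.
\end{proof}

The same integer $m$ obstructs a passive version of the affine parametrization in \cite{bsb}.

\begin{cor}\label{cor:components}
\emph{Under the hypotheses of Theorem~\ref{thm:exact}, part 2, suppose that $r$ different integers $m$ satisfy $m/k\in\cI$. Then the passive $k$-ports satisfying \eqref{eq:stab} form a set with at least $r$ connected components in the norm $\|\cdot\|_\infty$. If $r\ge2$, this set is not a continuous image of a convex set of parameters.}
\end{cor}

\begin{proof}
Equation \eqref{eq:m} assigns an integer $m$ to every real $\Gamma$ over $\cO$ of norm at most one that satisfies \eqref{eq:stab}. This integer depends continuously on $\Gamma$, so it is locally constant. The construction above has $h=k(t_1\sigma+t_2/\sigma)$ and therefore produces the prescribed $m$. A close rational approximation has the same $m$.
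\end{proof}

\section{Stabilization of arrays of general one-ports}
We return to an arbitrary real rational $Z$ and work in the variable $z$.

\subsection{Representation by characteristic polynomials}
Consider forms $P(z;u,v)=\sum_{j=0}^kp_j(z)u^jv^{k-j}$ with $p_j\in\cO$. Call $P$ \emph{admissible} if
\begin{equation}\label{eq:adm}
P(z;u,1)\ne0\ \text{ for }(z,u)\in\Db^2,\qquad
P(z;a(z),b(z))\ne0\ \text{ for }z\in\Db .
\end{equation}
The next lemma passes from spectral radius to norm by an analytic similarity, as in spectral interpolation \cite{bft}.

\begin{lem}\label{lem:form}
\emph{A number $k$ lies in $\Sigma(Z)$ if and only if there is a real admissible form of degree $k$.}
\end{lem}

\begin{proof}
If $\Gamma$ satisfies \eqref{eq:stab} and $\|\Gamma\|_\infty<1$, take $P=\det(vI-u\Gamma)$.

Conversely, let $P$ be real and admissible. Divide it by $p_0$, which has no zeros, and approximate its coefficients by real polynomials. Let $C(z)$ be the companion matrix of the monic polynomial $P(z;1,w)$, so that $P=\det(vI-uC)$. By \eqref{eq:adm} the spectral radius of $C$ is less than one on $\Db$. On the unit circle the equation $X-C^*XC=I$ therefore has a unique solution. It is a real rational function of $z$, and $X\ge I$. Spectral factorization gives $X=R^*R$ on the circle, with $R$ and $R^{-1}$ over $\mathbb S$. Then $\Gamma=RCR^{-1}$ satisfies $\Gamma^*\Gamma=I-(RR^*)^{-1}$ on the circle, so it is passive. Finally $\det(bI-a\Gamma)=P(z;a,b)$.
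\end{proof}

\subsection{Large arrays and the parity condition}
Say that $Z$ satisfies the \emph{parity condition} if $b$ has the same sign at all points of $[-1,1]$ where $|a|\le|b|$. Equivalently, $n+d$ has the same sign at all $s\in[0,\infty]$ where $Z(s)$ is nonnegative or infinite. By coprimeness, $b\ne0$ at these points.

\begin{thm}\label{thm:large}
\emph{If the parity condition fails, then $\Sigma(Z)$ contains no odd number. If $\Sigma(Z)$ is not empty, it contains all large even numbers. If $\Sigma(Z)$ is not empty and the parity condition holds, it contains all large numbers.}
\end{thm}

\begin{proof}
Let $P$ be a real admissible form of degree $k$. Wherever $b\ne0$,
\begin{equation}\label{eq:hom}
P(z;a,b)=b^kP(z;a/b,1).
\end{equation}
The left side has constant sign on $[-1,1]$, and $P(z;u,1)$ has constant sign on $[-1,1]^2$. If $k$ is odd, the parity condition follows. This proves the first assertion.

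For the other two we construct an admissible form $\tilde P$ of degree $kN+1$ for some $N$, real if the parity condition holds. This is enough, because $k$ and $kN+1$ are coprime and so generate all large integers. In the real case both lie in $\Sigma(Z)$. In every case $\tilde P\tilde P^\#$ is real and admissible, so $2k$ and $2(kN+1)$ lie in $\Sigma(Z)$.

Choose $x,y\in\mathbb S$ with $xa+yb=1$. We seek
\[
\tilde P=(xu+yv)P^N+(bu-av)Q ,
\]
where $Q$ is a form of degree $kN$. Then $\tilde P(z;a,b)=P(z;a,b)^N$ has no zeros. Setting $v=1$ from now on, it remains to arrange that
\begin{equation}\label{eq:goal}
xu+y+(bu-a)\,Q/P^N\ne0\quad\text{on }\Db^2 .
\end{equation}

\emph{Step 1: a holomorphic solution.} Choose $r>1$ so close to one that all our functions are holomorphic and \eqref{eq:adm} persists for $|z|,|u|<r$. In this bidisc the curve $bu=a$ is the graph of $a/b$ over the open set
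\[
\Omega=\{z:\ |z|<r,\ |a(z)|<r|b(z)|\}.
\]
The two functions in \eqref{eq:adm} have holomorphic logarithms on the disc and on the bidisc respectively. By \eqref{eq:hom}, $b^k$ has a holomorphic logarithm on $\Omega$. Hence so has $b$.

By Cartan's extension theorem, a holomorphic function on a closed complex submanifold of a polydisc extends holomorphically to the polydisc \cite[Chapter VII]{hor}. Let $L(z,u)$ extend $-\log b$ from the curve, with $L=0$ if the curve is empty. On the curve we have $xu+y=1/b=e^L$ and $\partial_u(bu-a)=b\ne0$. Therefore
\[
G=\frac{e^L-xu-y}{bu-a}
\]
is holomorphic on the bidisc, and $xu+y+(bu-a)G=e^L$ has no zeros.

Suppose that the parity condition holds. Changing the signs of $a,b,x,y$ and decreasing $r$, we may assume that $b>0$ at all real points of $\Omega$. On a component of $\Omega$ that meets the real axis, choose the branch of $\log b$ that is real at one real point. The other components come in conjugate pairs, and on them we choose conjugate branches. Then $(\log b)^\#=\log b$. So $L$ may be replaced by $(L+L^\#)/2$, and $G$ becomes real.

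\emph{Step 2: approximation.} We move poles as in the proof of Runge's theorem. Let $\mathcal A$ be the uniform closure on $\Db^2$ of the functions $Q/P^N$, where $N\ge0$ and $Q$ is a polynomial in $u$ over $\cO$ of degree at most $kN$. This is a Banach algebra containing $\cO$. The functions
\[
g_t=P(z;tu,1)/P(z;u,1),\qquad 0\le t\le1,
\]
form a continuous path in $\mathcal A$. We have $g_1=1$, and $|g_t|\ge\delta$ for some $\delta>0$ and all $t$. If $g_t$ is invertible in $\mathcal A$, its inverse has norm at most $1/\delta$. Every element at distance less than $\delta$ from $g_t$ is then invertible too. Hence $g_0=p_0/P$ is invertible, and $u=(up_0/P)g_0^{-1}$ lies in $\mathcal A$.

Thus $\mathcal A$ contains all polynomials in $z$ and $u$, and so it contains $G$. A close approximation $Q/P^N$ to $G$ satisfies \eqref{eq:goal}. If $G$ is real, we may replace $Q$ by $(Q+Q^\#)/2$.
\end{proof}

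\subsection{One-ports with prescribed array sizes}
We now take $a=1$ and $b=f$, a real polynomial. Condition \eqref{eq:stab} then says that the eigenvalues of $\Gamma(z)$ avoid $f(z)$. We shall choose $f$ to avoid the eigenvalues of certain given compensators, while oscillating so much near the unit circle that the eigenvalues of any other stabilizing compensator of bounded size are forced close to them. The next lemma supplies the oscillation at one frequency. It uses the classical boundary theorems of Fatou, Riesz and Luzin--Privalov \cite{cl}.

\begin{lem}\label{lem:cover}
\emph{Let $E\subset\C$ be a finite set with at least two points. Let $w_0\in\C\setminus E$, $K\ge1$ and $\delta>0$. There is $\varphi\in\cO$ with $\varphi(0)=w_0$ that omits $E$ on $\Db$ and has the following property. Let $W(\zeta,w)$ be monic in $w$, of degree between $1$ and $K$, with coefficients holomorphic for $\re\zeta>0$ and all roots in $|w|\le2$. Then $W(\zeta,\varphi(e^{-\zeta}))$ is not identically zero. If it has no zeros, then for $\re\zeta=1$ all roots of $W(\zeta,\cdot)$ lie within $\delta$ of $E$.}
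\end{lem}

\begin{proof}
Let $\Pi:\D\to\C\setminus E$ be a universal covering map with $\Pi(0)=w_0$. We show that $\varphi(\xi)=\Pi(r\xi)$ works for $r$ close to one. For such $r$ the function $\varphi$ takes values of modulus greater than $2$, which gives the first assertion.

Suppose that the second assertion fails along a sequence $r\to1$. By periodicity the offending points $\zeta$ may be taken with $|\im\zeta|\le\pi$. The theorems of Montel and Hurwitz give a limit $W$ such that $W(\zeta,\Pi(e^{-\zeta}))$ has no zeros, while $W(\zeta,\cdot)$ has a root outside $E$ for some $\zeta$. We show that this is impossible.

For almost every real $y$ the coefficients of $W$ have nontangential limits at $iy$, by Fatou's theorem. Call the limit polynomial $W_y$.

For almost every $y$, also, $\Pi(te^{-iy})$ has a cluster point in $\C\setminus E$ as $t\to1$. Indeed, if it has none, it tends to a single point of $E\cup\{\infty\}$. This is then a nontangential limit, because $\Pi$ does not increase hyperbolic distances and the hyperbolic metric of $\C\setminus E$ is complete. By the Luzin--Privalov theorem, each of these finitely many values is a nontangential limit only on a null set.

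Fix $y$ with both properties. Choose $t_j\to1$ such that $\Pi(t_je^{-iy})$ converges in $\C\setminus E$, and automorphisms $T_j$ of $\D$ with $T_j(0)=t_je^{-iy}$. After composition with deck transformations the $T_j$ stay in a compact set of automorphisms. So a subsequence of $\Pi\circ T_j$ converges to a covering map $\Pi_1$ onto $\C\setminus E$.

On compact subsets of $\D$, the maps $T_j$ tend to $e^{-iy}$ nontangentially, and a branch of $-\log T_j$ tends to $iy$ nontangentially. The zero-free functions $W(-\log T_j,\Pi\circ T_j)$ thus converge to the nonconstant function $W_y\circ\Pi_1$. By Hurwitz's theorem this limit has no zeros, so all roots of $W_y$ lie in $E$.

Only finitely many monic polynomials of a given degree have all their roots in $E$. Hence $W_y$ is the same polynomial on a set of $y$ of positive measure. By the Riesz uniqueness theorem $W(\zeta,\cdot)$ equals this polynomial for all $\zeta$, a contradiction.
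\end{proof}

\begin{thm}\label{thm:all}
\emph{A set of positive integers equals $\Sigma(Z)$ for some real rational $Z$ if and only if it is empty, a numerical semigroup, or the double of a numerical semigroup. In each case $Z$ can be chosen proper with proper inverse. For a numerical semigroup, $Z$ can also be chosen so that every $k\in\Sigma(Z)$ is attained by a reciprocal compensator.}
\end{thm}

\begin{proof}
Necessity follows from Theorem~\ref{thm:large} and closure under addition. The empty set occurs by Lemma~\ref{lem:first}.

Let $\Sigma_0$ be a numerical semigroup with generators $k_1,\dots,k_e$. In case A the target is $\Sigma_*=\Sigma_0$ and we put $\gamma=1/2$. In case B the target is $\Sigma_*=2\Sigma_0$ and we put $\gamma=i/2$. Choose an integer $K\ge1$ so that $\Sigma_0$ contains all integers greater than $K/2$.

\emph{Step 1: the intended eigenvalues.} Every complex square matrix is similar to a symmetric one \cite{hj}. So there is a symmetric nilpotent matrix $B_j$ of size $k_j$ and rank $k_j-1$. By Hermite interpolation there is a real symmetric polynomial matrix $M_j(z)$ whose value and derivative at $z_0=i/4$ are $B_j$ and $\overline{\adj B_j}$. The derivative of $\det M_j$ at $z_0$ is the squared Frobenius norm of $\adj B_j$, which is not zero. Multiply $M_j$ by a positive constant so that $\|M_j\|_\infty\le1/4$.

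By Eisenstein's criterion, $\chi_j(z,w)=\det(wI-M_j(z))$ is irreducible over the field of meromorphic germs at $z_0$. Put
\[
V(z,w)=\kappa\prod_{j=1}^e\chi_j(z,w-\gamma)\,\chi_j(z,w+\gamma),
\]
with $\kappa>0$ chosen so that $|V|\le1$ on $\Db^2$. This is a real polynomial. For $z\in\Db$ its roots lie within $1/4$ of $\pm\gamma$, and at least two of them are distinct.

Choose a real polynomial $f_0$ with $V(z,f_0(z))\ne0$ on $\Db$, as follows. In case A take $f_0=2$. In case B take a Taylor polynomial of $\frac18\log\frac{1+rz}{1-rz}$, with $r<1$ close to one, such that $|\im f_0|<1/4$ on $\Db$, $f_0(1)>1$ and $f_0(-1)<-1$.

\emph{Step 2: separation from the excluded sizes.} Let $\mathcal W_g$ be the set of real monic polynomials $W(z,w)$ of degree $g$ in $w$, with coefficients holomorphic in $\D$ and all roots in $|w|\le1$. It is compact under locally uniform convergence. For $1\le p\le g$ define
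\[
H_p[W](z)=\frac1g\sum_{W(z,w)=0}V(z,w)^p ,
\]
counting roots with multiplicity. These functions are holomorphic and bounded by one, and they depend continuously on $W$.

Suppose that they all vanish for $|z|\le1/2$. By Newton's identities every root of $W$ is then a root of $V$ there, so $W$ divides $V^g$ over the germs at $z_0$. Hence $W=W_+W_-$, where $W_\pm$ is a product of factors $\chi_j(z,w\mp\gamma)$, possibly repeated. This identity extends to $\D$. In case A it gives $g\in\Sigma_0$. In case B the real polynomial $W(0,\cdot)$ has equally many roots in the upper and lower half planes, so $g=2\deg W_+\in2\Sigma_0$.

By compactness there is therefore $\eta\in(0,1)$ such that
\begin{equation}\label{eq:sep}
\max_{p\le g}\ \max_{|z|\le1/2}|H_p[W](z)|>\eta^{1/12}
\qquad\text{for all }g\le K,\ g\notin\Sigma_*,\ W\in\mathcal W_g .
\end{equation}

\emph{Step 3: the device.} Let $z_1$ lie on the closed upper half of the unit circle, and let $E$ be the set of roots of $V(z_1,\cdot)$. Choose $\delta$ so that $|V(z_1,w)|\le\eta/2$ whenever $w$ is within $\delta$ of $E$. Apply Lemma~\ref{lem:cover} with $w_0=f_0(z_1)$ and put $\psi=\varphi-w_0$. For all $z$ in some open arc about $z_1$, the following hold.
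\begin{itemize}
\item[(a)] $V(z,f_0(z)+\psi(\xi))\ne0$ for $|\xi|\le1$.
\item[(b)] Let $W(\zeta,w)$ be as in Lemma~\ref{lem:cover}, with roots in $|w|\le1$. Suppose that $W(\zeta,f_0(z)+\psi(e^{-\zeta}))$ has no zeros or vanishes identically. Then $|V(z,w)|\le\eta$ for every root $w$ of $W(\zeta,\cdot)$ with $\re\zeta=1$.
\end{itemize}
Statement (a) follows by continuity. For (b), apply the lemma to $W(\zeta,w+f_0(z)-f_0(z_1))$ and use the continuity of $V$.

Divide the upper half circle into finitely many closed arcs, each contained in one of these open arcs. On each put $\Psi(z,\xi)=\psi(\omega(z)\xi)$, using the corresponding $\psi$. Here $\omega$ is continuous, takes values in $[0,1]$, vanishes at the ends of the arc and equals one on its middle half. Let $S$ be the union of the middle halves. It makes up one quarter of the circle.

Extend $\Psi$ by $\Psi(\bar z,\bar\xi)=\overline{\Psi(z,\xi)}$. Then $\Psi$ is continuous for $|z|=1$, $|\xi|\le1$, and holomorphic in $\xi$. It vanishes when $\xi=0$ or $z=\pm1$, and
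\begin{equation}\label{eq:avoid}
V(z,f_0(z)+\Psi(z,\xi))\ne0\qquad(|z|=1,\ |\xi|\le1).
\end{equation}

We attach these discs to $f_0$ by the substitution $\xi=z^N$, a device from Poletsky's theory of analytic discs \cite{pol,df}. The Fej\'er means $\Psi_l$ of $\Psi$ on the torus are real polynomials in $z$, $z^{-1}$ and $\xi$, divisible by $\xi$. They converge to $\Psi$ uniformly for $|z|=1$, $|\xi|\le1$. For fixed $l$, the difference $\Psi_l(z,z^N)-\Psi_l(z/|z|,z^N)$ tends to zero uniformly on $0<|z|\le1$ as $N\to\infty$. So we can choose $N_l\to\infty$ such that $f_l(z)=f_0(z)+\Psi_l(z,z^{N_l})$, $l\ge1$, is a real polynomial and
\begin{equation}\label{eq:fl}
\sup_{0<|z|\le1}\big|f_l(z)-f_0(z)-\Psi(z/|z|,z^{N_l})\big|\longrightarrow0 .
\end{equation}
Put $Z_l=(f_l+1)/(f_l-1)$, so that $a=1$ and $b=f_l$. We have $f_l(\pm1)\to f_0(\pm1)$. For large $l$, therefore, $Z_l$ is proper with proper inverse, and in case B it violates the parity condition.

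\emph{Step 4: $\Sigma_*\subseteq\Sigma(Z_l)$ for large $l$.} Let $z_l\to z$ in $\Db$. If $|z|<1$, then \eqref{eq:fl} gives $f_l(z_l)\to f_0(z)$. If $|z|=1$, every limit point of $f_l(z_l)$ has the form $f_0(z)+\Psi(z,\xi)$ with $|\xi|\le1$. By the choice of $f_0$ and by \eqref{eq:avoid}, it follows that $V(z,f_l(z))$ has no zero on $\Db$ for large $l$. Hence \eqref{eq:stab} holds for
\[
\Gamma=\tfrac12I+M_j\quad\text{in case A},\qquad
\Gamma=\begin{bmatrix}M_j&\frac12I\\-\frac12I&M_j\end{bmatrix}\quad\text{in case B}.
\]
These matrices have norm at most $3/4$. Their direct sums give every size in $\Sigma_*$, and in case A they are symmetric.

\emph{Step 5: $\Sigma(Z_l)\subseteq\Sigma_*$ for large $l$.} In case B the odd sizes are excluded by Theorem~\ref{thm:large}. In both cases it remains to exclude the finitely many $g\le K$ outside $\Sigma_*$. Suppose that such a $g$ lies in $\Sigma(Z_l)$ for infinitely many $l$, and keep only these $l$. The characteristic polynomials of the compensators are elements $W_l\in\mathcal W_g$ with $W_l(z,f_l(z))\ne0$. We may assume that $W_l\to W\in\mathcal W_g$.

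Fix $z\in S$ and consider $W_l(ze^{-\zeta/N_l},w)$ for $\re\zeta>0$. Every subsequence has a further subsequence along which these polynomials converge to some $\widehat W(\zeta,w)$ and $z^{N_l}$ converges to some $e^{-iy}$. By \eqref{eq:fl}, along it
\[
f_l(ze^{-\zeta/N_l})\longrightarrow f_0(z)+\psi(e^{-\zeta-iy})
\]
locally uniformly. By Hurwitz's theorem, $\widehat W(\zeta-iy,w)$ satisfies the hypothesis of (b). So $|V(z,w)|\le\eta$ at all roots of $\widehat W(1,\cdot)$. With $r_l=e^{-1/N_l}$ we conclude that
\[
\limsup_{l}|H_p[W_l](r_lz)|\le\eta\qquad(z\in S,\ p\le g).
\]

The functions $\log|H_p[W_l]|$ are subharmonic and nonpositive. At points with $|z|\le1/2$, the Poisson kernel of the circle of radius $r_l$ is at least $(r_l-\frac12)/(r_l+\frac12)$, which tends to $1/3$. Since $S$ has normalized measure $1/4$, the Poisson inequality and Fatou's lemma give
\[
\log|H_p[W](z)|\le\tfrac13\cdot\tfrac14\log\eta\qquad(|z|\le1/2,\ p\le g).
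\]
This contradicts \eqref{eq:sep}. Hence $\Sigma(Z_l)=\Sigma_*$ for all large $l$.
\end{proof}

\section{Array stabilization example}
We first write down second order impedances with prescribed data. Given $0<\tau<\pi/2$, a real $\phi$ and $t>0$, put
\[
\beta_1=t\cos\pi\phi,\quad \beta_2=\frac{t\sin\pi\phi}{\sin\tau},\quad
A=\sqrt{1+\beta_2^2},\quad B=\sqrt{\cos^2\tau+\beta_1^2+\beta_2^2},
\]
and define
\begin{equation}\label{eq:family}
a=A(s^2+1)-2Bs,\qquad b=2\beta_1s+\beta_2(s^2-1),\qquad Z=\frac{b+a}{b-a}.
\end{equation}
Expansion verifies \eqref{eq:q}, so $|a|>|b|$ and $\re Z<0$ on the axis. Both zeros of $a$ lie in the open right half plane, and by Rouch\'e's theorem so do both zeros of $b-a$. At $s_1=e^{i\tau}$ we find
\begin{equation}\label{eq:c}
c=\frac{t\,e^{i\pi\phi}}{A\cos\tau+B}.
\end{equation}
By \eqref{eq:q}, a common zero of $a$ and $b$ could only be $s_1$ or $\bar s_1$, where $b\ne0$. Thus $Z$ is antipassive with data $(\tau,-\log|c|,\phi)$.

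\begin{cor}\label{cor:interval}
\emph{For every nonempty bounded open interval $\cI$ there is a second order impedance $Z$ with
\[
\Sigma(Z)=\{k\ge1:\ m/k\in\cI\text{ for some integer }m\}.
\]
In particular, for every $k_0\ge2$ there is a second order one-port of which $k$ copies can be passively stabilized if and only if $k\ge k_0$.}
\end{cor}

\begin{proof}
Let $\cI$ have centre $\phi$ and half length $\epsilon$. Choose $\tau<1/2$ so small that $\Lambda=\pi\epsilon\cot\tau$ exceeds $C_0\log(1/\tau)$ and $e^{-\Lambda}<\frac13\sin\tau$. In \eqref{eq:c}, $|c|$ tends to zero with $t$. At $t=\sin\tau$ we have $A,B\le\sqrt2$, so $|c|>\frac13\sin\tau$. Hence some $t$ gives $|c|=e^{-\Lambda}$, and Theorem~\ref{thm:exact} applies. For the last assertion take $\cI=(0,1/(k_0-1))$.
\end{proof}

The inequalities chosen in this proof are strict, so part 2 of Theorem~\ref{thm:exact} applies on a nonempty open set of second order impedances. The sets in Corollary~\ref{cor:interval} are known in number theory as proportionally modular semigroups \cite{rggu}. For instance, $\cI=(0.33,0.41)$ gives $\Sigma(Z)=\{3,5,6,8,9,10,\dots\}$, so six copies can be stabilized and seven cannot. Long intervals give arbitrarily many components in Corollary~\ref{cor:components}, already for $k=1$.

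The following case can be checked by hand and does not involve the constant $C_0$. In \eqref{eq:family} take $\cos\tau=99/101$, $\beta_1=0$ and $\beta_2=1/200$, so that $\phi=1/2$ and $\tan\tau=20/99$. This impedance differs from $-1\,\Omega$ by less than $0.011\,\Omega$ at every real frequency. Formula \eqref{eq:c} gives $c=i|c|$ with $1980<1/|c|<1981$. Hence
\[
\Lambda\tan\tau<7.6\cdot\frac{20}{99}<\frac\pi2 .
\]
The interval $\cI$ contains no integer. By part 1 of Theorem~\ref{thm:exact}, no passive load of any order stabilizes one copy.

For two copies put $x=10(s-1)/(s+1)$, so that $x(s_1)=i$, and take
\[
\rho=|c|\begin{bmatrix}x&1+x^2\\1+x^2&2x+x^3\end{bmatrix}.
\]
Then $\det\rho=-|c|^2$ and $\rho(s_1)=cI$. The row sums give $\|\rho\|_\infty\le1121|c|<1$. By Lemma~\ref{lem:rho},
\[
\Gamma=(aI-b_*\rho)^{-1}(bI-a_*\rho)
\]
is a passive reciprocal two-port that stabilizes two copies.

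\section{Conclusion}
With active compensators, stabilizability of an array of identical one-ports does not depend on its size, and the compensators have an affine description. Neither property survives the requirement of passivity, even for second order devices. The sizes that can be passively stabilized form the empty set, a numerical semigroup or the double of one, and all of these occur.

Three matters are not settled here. We give no test for $\Sigma(Z)$ to be nonempty for a general $Z$. The proof of Theorem~\ref{thm:all} uses compactness and gives no bound on the order of the device. The stabilization obtained is robust in a neighbourhood of the device, as in \cite{bsb}, but we do not estimate the size of that neighbourhood.

\begin{thebibliography}{99}
\bibitem{bsb} M. Bakshi, V. R. Sule and M. Shojaei Baghini, ``Stabilization theory for active multi-port networks,'' arXiv:1606.03194, 2016.
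\bibitem{bsb2} M. Bakshi, V. R. Sule and M. Shojaei Baghini, ``Robust stabilization of multiport networks,'' arXiv:2010.13419, 2020.
\bibitem{sy} L. I. Smilen and D. C. Youla, ``Stability criteria for tunnel diodes,'' \emph{Proc. IRE}, vol. 49, 1961.
\bibitem{frisch} I. T. Frisch, ``A stability criterion for tunnel diodes,'' \emph{Proc. IEEE}, vol. 52, 1964.
\bibitem{ybl} D. C. Youla, J. J. Bongiorno and C. N. Lu, ``Single-loop feedback-stabilization of linear multivariable dynamical plants,'' \emph{Automatica}, vol. 10, pp. 159--173, 1974.
\bibitem{bgmr} V. Blondel, M. Gevers, R. Mortini and R. Rupp, ``Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice,'' \emph{SIAM J. Control Optim.}, vol. 32, pp. 572--590, 1994.
\bibitem{bh} J. A. Ball and J. W. Helton, ``Interpolation with outer functions and gain equalization in amplifiers,'' in \emph{Proc. Int. Symp. Mathematical Theory of Networks and Systems}, Delft, 1979.
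\bibitem{gp} C. Ganesh and J. B. Pearson, ``Design of optimal control systems with stable feedback,'' in \emph{Proc. American Control Conf.}, 1986.
\bibitem{hkt} S. Hara, M. Kanno and H. Tanaka, ``Cooperative gain output feedback stabilization for multi-agent dynamical systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2009.
\bibitem{mb} M. R. Mouyebe and A. M. Bloch, ``Coupling induced stabilization of network dynamical systems and switching,'' arXiv:2504.00403, 2025.
\bibitem{av} B. D. O. Anderson and S. Vongpanitlerd, \emph{Network Analysis and Synthesis}. Prentice-Hall, 1973.
\bibitem{youla} D. C. Youla, ``A new theory of broad-band matching,'' \emph{IEEE Trans. Circuit Theory}, vol. 11, pp. 30--50, 1964.
\bibitem{brune} O. Brune, ``Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency,'' \emph{J. Math. and Phys.}, vol. 10, pp. 191--236, 1931.
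\bibitem{milnor} J. Milnor, \emph{Introduction to Algebraic K-Theory}. Princeton University Press, 1971.
\bibitem{bft} H. Bercovici, C. Foias and A. Tannenbaum, ``A spectral commutant lifting theorem,'' \emph{Trans. Amer. Math. Soc.}, vol. 325, pp. 741--763, 1991.
\bibitem{hor} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
\bibitem{cl} E. F. Collingwood and A. J. Lohwater, \emph{The Theory of Cluster Sets}. Cambridge University Press, 1966.
\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013, Section 4.4.
\bibitem{pol} E. A. Poletsky, ``Holomorphic currents,'' \emph{Indiana Univ. Math. J.}, vol. 42, pp. 85--144, 1993.
\bibitem{df} B. Drinovec Drnov\v{s}ek and F. Forstneri\v{c}, ``The Poletsky--Rosay theorem on singular complex spaces,'' \emph{Indiana Univ. Math. J.}, vol. 61, pp. 1407--1423, 2012.
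\bibitem{rggu} J. C. Rosales, P. A. Garc\'ia-S\'anchez, J. I. Garc\'ia-Garc\'ia and J. M. Urbano-Blanco, ``Proportionally modular Diophantine inequalities,'' \emph{J. Number Theory}, vol. 103, pp. 281--294, 2003.
\end{thebibliography}

\end{document}
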